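\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{mathptmx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}

\title{An Elementary Proof of Asymptotic Normality for the Model-Assisted Test on Recurrent Events in the Presence of Terminal Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The motivation for this paper is the comparison of recurrent complications between treatments that also affect survival. For this problem, Huang, Zhou, Zhang and Song (2026) proposed the Proportional Rate Marginal Structural Model-assisted Test (PR-MSMaT), and stated that it is asymptotically standard normal under the null hypothesis when its weights are uniformly consistent. We show that the statement is false in this generality, and that the variance estimator in its proof can be inconsistent. We then prove the intended conclusion when the weights are, to first order, a smooth functional of the empirical distribution. We verify this property for weights fitted by empirical frequencies and, under stated conditions, by parametric, Cox and additive hazard models. The proof treats discrete and continuous time together. It rests on Taylor's formula, laws of large numbers and the classical central limit theorem, and needs no compensators, martingale central limit theorem or Lindeberg condition. We also give a consistent jackknife variance estimator.
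\end{abstract}

\section{Introduction}
\label{sec:intro}

Patients with a ventricular assist device may suffer repeated gastrointestinal bleeding, and the choice of device may also change how long they live. A comparison of marginal mean counts \citep{ghosh2000} mixes these two effects. The separable effects of \citet{stensrud2022} distinguish them by splitting the treatment into one component for the event of interest and another for death. \citet{martinussen2023} derived influence functions for a single event in continuous time. \citet{janvin2024} defined separable effects for recurrent events and gave consistent estimators, and \citet{ryalen2019} studied consistency with estimated continuous-time weights. More recently, \citet{gui2026} developed doubly robust estimators of a different, interventional, mediation effect on recurrent events.

\citet{huang2026}, henceforth HZZS, turned the estimators of \citet{janvin2024} into a score-type test, the PR-MSMaT. Their Theorem~1 states that its null distribution is asymptotically standard normal. Their argument, the only one we know, expands the estimators into counting process martingales and applies the central limit theorem of \citet{rebolledo1980}.

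Our aim is a simpler proof. We cannot prove the theorem at its full literal strength, because it is false for arbitrary uniformly consistent weights (Proposition~\ref{prop:counter}). We prove it with one added condition on how the weights are fitted, and with a finite second moment for the event count in place of the Lindeberg condition (Theorem~\ref{thm:main}). Both are automatic on the discrete time grid where HZZS define their estimator, if the counts are bounded and the death hazards are estimated by empirical frequencies.

The idea is to avoid expanding the individual estimators. The score is built from the empirical distribution by averages, ratios and product limits, and each of these operations preserves smoothness. A smooth functional is then linearized by inserting the subjects one at a time. Differentiating a statistic in the distribution goes back to \citet{mises1947}, and the smoothness of product limits to \citet{gill1990}. The one-at-a-time decomposition is taken from \citet{jourdain2021}, who also give versions of our first two calculus rules. They finish with a martingale central limit theorem, whereas we apply the decomposition a second time. We prove the versions that we need.

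Section~\ref{sec:revisit} recalls the test and presents the counterexample. Section~\ref{sec:sff} introduces smooth functionals, and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:app} applies it to commonly used weights, and Section~\ref{sec:disc} discusses its limits. The proof of the theorem occupies Appendices~I and~II. Appendix~III proves the three propositions.

\section{The PR-MSMaT: A Revisit}
\label{sec:revisit}

Let $O_1,\dots,O_n$ be independent copies of a subject's record $O$ on $[0,\tau]$, with law $P$ and empirical distribution $P_n$. The subject has treatment $A\in\{0,1\}$, death time $D>0$ and censoring time $C$. Write
\[
R(t)=I(D\ge t,\,C\ge t),\qquad Z(t)=I(D>t,\,C\ge t),\qquad N^D(t)=I(D\le t\wedge C).
\]
Let $N(t)$ count the observed recurrent events in $(0,t]$. As in HZZS, death precedes recurrence at a tied time, so $N$ jumps only when $Z=1$. Discrete time is the special case in which all jumps lie on a fixed grid. For arm $a$, let $S^a$ be the survival function, $\hat S^a$ its Kaplan--Meier estimator, $p_a(t)=E\{I(A=a)Z(t)\}$, and $\hat p_a(t)$ the corresponding sample mean.

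Fix the level $a_D$ of the treatment component that acts on death. For a subject with $Z(t)=1$, the weight is
\begin{equation}
\label{eq:W}
W(O,t)=\frac{\prod_{s\le t}\{1-d\Lambda^{a_D}(s)\}}{\prod_{s\le t}\{1-d\Lambda^{A}(s)\}},
\end{equation}
where $d\Lambda^a(s)$ is the death hazard in arm $a$ given the subject's earlier recurrences. Substituting fitted hazards gives $\hat W_i(t)$. The counterfactual mean count $\mu^{a,a_D}$ is identified by
\begin{equation}
\label{eq:ident}
d\mu^{a,a_D}(t)=\frac{S^a(t)}{p_a(t)}\,E\{I(A=a)W(O,t)\,dN(t)\}.
\end{equation}
This is the G-formula of HZZS when censoring is independent of the event history within each arm, because then $p_a(t)/S^a(t)=P(A=a,\,C\ge t)$. Like HZZS, we take it as part of the setting. The estimator $\hat\mu^{a,a_D}$ is its sample version.

Under the model $\mu^{1,a_D}=\exp(\beta^{a_D})\mu^{0,a_D}$, the hypothesis $H_0:\beta^{a_D}=0$ says that the two mean functions agree. The score is
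\begin{equation}
\label{eq:U}
U_n=n\int_0^\tau \hat p_1\,(d\hat\mu^{1,a_D}-d\hat\mu^{0,a_D})
=\sum_{i=1}^n\int_0^\tau \hat h_i\,dN_i,
\qquad
\hat h_i=(2A_i-1)\frac{\hat p_1}{\hat p_{A_i}}\,\hat S^{A_i}\,\hat W_i,
\end{equation}
and the test statistic is $T_n=U_n/\widehat{\Var}(U_n)^{1/2}$, where $\widehat{\Var}(U_n)$ is a consistent variance estimator. Theorem~1 of HZZS asserts that $T_n\to N(0,1)$ in distribution under $H_0$ and the following conditions:
\begin{enumerate}[(i)]
\item $\max_i\sup_t Z_i(t)|\hat W_i(t)-W(O_i,t)|$ and $\max_a\sup_t|\hat S^a(t)-S^a(t)|$ tend to zero in probability;
\item $p_0(\tau)>0$ and $p_1(\tau)>0$;
\item the martingale Lindeberg condition.
\end{enumerate}
Here (ii) is the at-risk condition in the form used in their Appendix~II. That appendix also takes the weights to be bounded and the limiting variance $\sigma^2$ of $n^{-1/2}U_n$ to be positive. Consistency there means that $\widehat{\Var}(U_n)/n\to\sigma^2$ in probability, and the estimator proposed is
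\[
\hat V_M=\sum_{i=1}^n\int_0^\tau\hat h_i^2\,dN_i .
\]

To examine these claims, consider a trial with $\tau=2$, $a_D=0$ and no censoring. Treatment is assigned by a fair coin and has no effect. A subject dies at time $1$ with probability $q\in[0,1)$ and otherwise survives beyond time $2$. Each survivor draws a rate, $2$ or $6$ with equal probability, and has Poisson recurrences at that rate on $(1,2]$. Thus $W=1$ and $H_0$ holds. Let $\hat q_a$ be the proportion who die in arm $a$. In the weights, estimate the death hazard at time $1$ by $\hat q_0$ in arm $0$ and by $(\hat q_1+\epsilon_n)/(1+\epsilon_n)$ in arm $1$, where $0\le\epsilon_n\to0$.

\begin{proposition}
\label{prop:counter}
This trial satisfies (i)--(iii). However:
\begin{enumerate}[(a)]
\item If $n^{1/2}\epsilon_n\to\infty$, then $\Var(U_n)=O(n)$ and $n^{-1/2}U_n\to\infty$ in probability. Hence $T_n\to\infty$ in probability, whether $U_n$ is standardized by its exact variance, by a consistent estimator of it, or by $\hat V_M$.
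\item If $\epsilon_n=0$, then $U_n/\hat V_M^{1/2}\to N(0,2)$ in distribution.
\end{enumerate}
\end{proposition}

In case (b), the limiting size of a nominal two-sided $5\%$ test is about $16.6\%$. Both failures come from expansion (A.8) of HZZS. It omits the errors in $\hat S^a$ and $\hat W$ and the sampling variation of the compensators, none of which is $o_p(n^{-1/2})$ in general. Both phenomena are familiar elsewhere; see \citet{newey1994} on estimated nuisance functions and \citet{lawless1995} on non-Poisson recurrences. A correct theorem must therefore say something more about the weights.

\section{Smooth Functional Framework}
\label{sec:sff}

Suppose for a moment that $O$ takes finitely many values and that the hazards are estimated by empirical frequencies. Then $U_n/n$ is a rational function of the cell frequencies, and under positivity its denominators do not vanish at the true probabilities. By (i) and $H_0$, $U_n/n$ tends to zero in probability, so the function vanishes there. The delta method now gives asymptotic normality. The two lemmas of this section carry this argument over to general records.

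Write $E_Q$ for expectation when $O$ has law $Q$, and $E=E_P$. Take a function $w\ge1$ with $Ew(O)^2<\infty$, and a countable class $\CC$ of functions that contains $w$ and satisfies $|f|\le w$ for all $f\in\CC$. For laws with $E_Qw<\infty$, put $\rho(Q)=\sup_{f\in\CC}|E_Qf-Ef|$. We require that $\rho(P_n)\to0$ almost surely, which is automatic if $\CC$ is finite. A \emph{neighborhood} of $P$ is a set
\[
\G=\{Q:\rho(Q)<\epsilon\},\qquad \epsilon>0.
\]
It is convex, and $E_Qw$ is bounded on it.

\begin{definition}
\label{def:smooth}
Let $F_Q(y)$ be a real functional of $Q\in\G$, where $y$ collects any other arguments, such as a time or a record. It is \emph{smooth} if there are jointly measurable kernels $F^{(0)}=F,F^{(1)},F^{(2)},\dots$ and constants $c_k$ such that
\[
|F^{(k)}_Q(y;o_1,\dots,o_k)|\le c_k\,w(o_1)\cdots w(o_k)
\]
and, along every segment $\{Q+u\nu:0\le u\le1\}$ in $\G$,
\[
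\frac{d}{du}F^{(k)}_{Q+u\nu}(y;o_1,\dots,o_k)=\int F^{(k+1)}_{Q+u\nu}(y;o_1,\dots,o_k,o)\,\nu(do).
\]
\end{definition}

A bounded measurable function that does not depend on $Q$ is smooth. Smoothness is preserved by measurable substitutions for $y$. It is also preserved when we enlarge $w$ and $\CC$ or decrease $\epsilon$, so finitely many smooth functionals always share a neighborhood.

For a finite signed measure $\alpha$ on $(0,\tau]$ with continuous part $\alpha^c$, the product limit $\prod_{s\le t}\{1-\alpha(ds)\}$ is
\begin{equation}
\label{eq:prod}
\Pi_t(\alpha)=1+\sum_{m\ge1}(-1)^m\int_{s_1<\dots<s_m\le t}\alpha(ds_1)\cdots\alpha(ds_m)
=e^{-\alpha^c(0,t]}\prod_{s\le t}(1-\alpha\{s\});
\end{equation}
see \citet{gill1990}. When $\alpha$ consists of finitely many atoms, the series is just the finite product multiplied out.

\begin{lemma}[Calculus rules]
\label{lem:rules}
The following functionals are smooth.
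\begin{enumerate}[(a)]
\item $\Phi\{F_Q(y)\}$, where $F$ is a vector of smooth functionals with values in a compact set and $\Phi$ is infinitely differentiable near that set. This includes sums, products, bounded reciprocals and bounded matrix inverses.
\item $E_Q\int g_Q(y,O,t)\,\kappa(y,O,dt)$, where $g$ is smooth and $\kappa(y,o,\cdot)$ is a signed kernel, free of $Q$, with total variation at most $w(o)$. This includes $E_Qf(y,O)$ when $|f(y,o)|\le w(o)$.
\item $\Pi_t(\alpha_{Q,y})$, where $\alpha_{Q,y}(ds)=E_Q\{g_Q(y,O,s)\,dN^D(s)\}$ and $g$ is smooth.
\end{enumerate}
\end{lemma}

\begin{lemma}[Linearization]
\label{lem:linear}
Let $F_Q$ be smooth, and put $\xi(o)=F_P^{(1)}(o)-EF_P^{(1)}(O)$. Then $E\xi(O)=0$, $E\xi(O)^2<\infty$, and
\[
n(F_{P_n}-F_P)=\sum_{i=1}^n\xi(O_i)+o_p(n^{1/2}).
\]
\end{lemma}

Both lemmas are proved in Appendix~I.

\section{Asymptotic Normality of the PR-MSMaT}
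\label{sec:main}

We call the fitted weights \emph{regular} if there is a smooth functional $W_Q(o,t)$ with
\begin{equation}
\label{eq:regular}
\max_i\sup_t Z_i(t)\,|\hat W_i(t)-W_{P_n}(O_i,t)|=o_p(n^{-1/2}).
\end{equation}
We call them \emph{exactly regular} if, for every $n$, the left side is zero whenever $P_n\in\G$. Section~\ref{sec:app} verifies these properties for the usual fitting methods.

\begin{theorem}
\label{thm:main}
Let $W$ be bounded and $EN(\tau)^2<\infty$. Assume (i) and (ii), and that the weights are regular. Then there is a function $\xi$ with $E\xi(O)=0$ and $\sigma^2=E\xi(O)^2<\infty$ such that
\begin{equation}
\label{eq:main}
U_n=n\int_0^\tau p_1\,(d\mu^{1,a_D}-d\mu^{0,a_D})+\sum_{i=1}^n\xi(O_i)+o_p(n^{1/2}).
\end{equation}
Under $H_0$, therefore, $n^{-1/2}U_n\overset{d}{\longrightarrow}N(0,\sigma^2)$. If also $\sigma^2>0$, then $T_n\overset{d}{\longrightarrow}N(0,1)$ for every consistent variance estimator.
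\end{theorem}

The proof is in Appendix~II. It places no restriction on the dependence among a subject's recurrences. The moment condition is implicit in the definition of $T_n$: without it, $\Var(U_n)$ is infinite even in a trial with no deaths or censoring. The remainder in (\ref{eq:regular}) cannot be relaxed to $O_p(n^{-1/2})$. Indeed, in the trial of Section~\ref{sec:revisit}, changing $\epsilon_n$ from $0$ to $n^{-1/2}$ shifts the limit of $n^{-1/2}U_n$ by $2(1-q)^2$, as formula (\ref{eq:example}) in Appendix~III shows.

Since $\hat V_M$ need not be consistent, we supply a replacement. The jackknife is a standard choice for differentiable functionals \citep{parr1985}, and it requires no formula for $\xi$. Let $U_n^{-i}$ be the score computed without subject $i$, with the survival curves and weights refitted.

\begin{proposition}
\label{prop:jack}
Under $H_0$ and the assumptions of Theorem~\ref{thm:main}, with exactly regular weights, the estimator $\hat V_J=\sum_{i=1}^n(U_n-U_n^{-i})^2$ satisfies $\hat V_J/n\to\sigma^2$ in probability.
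\end{proposition}

\section{Application}
\label{sec:app}

We now consider three ways of fitting the weights. As usual, an estimator $\hat\theta$ of a finite-dimensional parameter is \emph{asymptotically linear} if $\hat\theta=\theta_0+E_{P_n}\psi+o_p(n^{-1/2})$, where $E\psi=0$ and $E|\psi|^2<\infty$.

\begin{enumerate}[(a)]
\item \textbf{Finitely many histories.} The record takes finitely many values, each with positive probability, and each fitted weight is an infinitely differentiable function of the cell frequencies near the true probabilities.

This covers empirical conditional frequencies on a grid with bounded counts. Those weights are rational in the cell frequencies. Their denominators are nonzero at $P$ by (ii) and the positivity assumption of HZZS, under which a history that can be survived in one arm can be survived in both.

\item \textbf{Parametric models.} Here $\hat W_i(t)=\omega(O_i,t;\hat\theta)$, where $\hat\theta$ is asymptotically linear, and $\omega$ and its first two derivatives in $\theta$ are uniformly bounded near $\theta_0$. Known bounded weights are a special case.

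\item \textbf{Cox and additive hazard models.} We treat these together in the Cox--Aalen form of \citet{scheike2002}. Let $X^a(t)$ and $L^a(t)$ be covariate vectors computed from the record with treatment set to $a$. They are uniformly bounded and left-continuous with right limits. Put $X=X^A$, $L=L^A$ and
\begin{align*}
\Gamma_{Q,\theta}(t)&=E_Q\{R(t)e^{\theta^\top L(t)}X(t)X(t)^\top\},\\
\Lambda^a_{Q,\theta}(o,dt)&=e^{\theta^\top L^a(o,t)}\,X^a(o,t)^\top\,\Gamma_{Q,\theta}(t)^{-1}\,E_Q\{X(t)\,dN^D(t)\}.
\end{align*}
The fitted hazard in (\ref{eq:W}) is $\Lambda^a_{P_n,\hat\theta}$, with $\hat\theta$ asymptotically linear. We assume that, for some $\eta\in(0,1)$, all eigenvalues of $\Gamma_{P,\theta_0}(t)$ are at least $\eta$ and all atoms of $\Lambda^a_{P,\theta_0}(o,\cdot)$ are at most $1-\eta$.

The choice $X=1$ gives the Cox model with Breslow's estimator, for which the eigenvalue bound follows from (ii). Omitting $\theta$ gives Aalen's least squares estimator.
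\end{enumerate}

\begin{proposition}
\label{prop:weights}
The weights are regular in cases (a)--(c). They are exactly regular in case (a), for known bounded weights, and in case (c) when $\theta$ is omitted.
\end{proposition}

Regularity does not require the fitted hazard model to be correct. Condition (i) is what ensures that the weights converge to the right limit.

\section{Discussion}
\label{sec:disc}

The proof separates two questions. Uniform consistency determines where the score is centered, and smoothness gives its Gaussian fluctuations. Proposition~\ref{prop:counter} shows that the first property cannot stand in for the second.

Some cases remain outside our results. We have not verified regularity for weights fitted by smoothing or machine learning. The eigenvalue bound in case (c) excludes a continuous-time additive model with a free coefficient function for the current event count, since that covariate is degenerate at time zero. We have proved consistency of the jackknife only for exactly regular weights. Finally, HZZS also mention a variance estimator based on \citet{ryalen2018}. Proposition~\ref{prop:counter}(b) concerns only the estimator in their appendix, and we draw no conclusion about their simulations or data analysis.

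\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix I. Proofs of Lemmas~\ref{lem:rules} and~\ref{lem:linear}}

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
The bounds in Definition~\ref{def:smooth} justify every differentiation under an integral sign and every use of Fubini's theorem below.

(a) By the chain rule, the $k$th kernel is a finite sum. Each term is a bounded derivative of $\Phi$ times a product of kernels of $F$, in which each of $o_1,\dots,o_k$ occurs once. This gives the required bound.

(b) Suppress $y$ and put $H_Q^{(k)}(o;\cdot)=\int g_Q^{(k)}(o,t;\cdot)\,\kappa(o,dt)$. By the product rule, the $k$th kernel is
\[
E_QH_Q^{(k)}(O;o_1,\dots,o_k)+\sum_{l=1}^kH_Q^{(k-1)}\{o_l;(o_j)_{j\ne l}\}.
\]
It has the required bound because $|H_Q^{(k)}(o;o_1,\dots,o_k)|\le c_kw(o)w(o_1)\cdots w(o_k)$ and $E_Qw$ is bounded.

(c) By symmetry, the $m$th term of the series (\ref{eq:prod}) is
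\[
\frac{(-1)^m}{m!}\int\prod_{l=1}^m g_Q\{y,o_l,D(o_l)\}\,Q(do_l),
\]
where the integral is over $m$-tuples of records with observed deaths at distinct times $D(o_l)\le t$. Each derivative along a segment falls on one of the $m$ factors $g$ or one of the $m$ measures $Q$. The $k$th kernel thus has at most $(2m)^k$ terms. For some constant $b_k$, each term is bounded by $b_k^m/m!$ times the product of $w$ at the $k$ new arguments. Since $\sum_m(2m)^kb_k^m/m!<\infty$, the series may be differentiated term by term, and its kernels have the required bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
For $Q\in\G$ put $\xi_Q(o)=F_Q^{(1)}(o)-\int F_Q^{(1)}\,dP$. Outside $\G$ put $F_Q=0$ and $\xi_Q=0$. Then $\xi=\xi_P$, and for every $Q$ we have $\int\xi_Q\,dP=0$ and $|\xi_Q|\le cw$, with $c$ a constant.

Pass from $Q_0=P$ to $Q_n=P_n$ through the laws
\[
Q_j=P+\frac1n\sum_{i\le j}(\delta_{O_i}-P).
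\]
We have $\rho(Q_j)=(j/n)\rho(P_j)$, and $\rho(P_j)\to0$ almost surely. So, with probability tending to one, all of $Q_0,\dots,Q_n$ lie in $\G$. On that event, apply Taylor's formula on each segment from $Q_{j-1}$ to $Q_j$ and add. For every $k\le n$,
\begin{equation}
\label{eq:tel}
\Big|F_{Q_k}-F_P-\frac1n\sum_{j\le k}\xi_{Q_{j-1}}(O_j)\Big|
\le\frac{c_2}{n^2}\sum_{j\le n}\{w(O_j)+Ew\}^2=O_p(n^{-1}).
\end{equation}
Given $O_1,\dots,O_{j-1}$, the term $\xi_{Q_{j-1}}(O_j)$ has mean zero. These terms are therefore orthogonal, and their sum has second moment $O(n)$. It follows that $F_{Q_{k_n}}\to F_P$ in probability for every sequence $k_n\le n$.

This conclusion holds for every smooth functional, and in particular for $Q\mapsto\xi_Q(o)$ with $o$ fixed. By bounded convergence,
\[
e_n(o):=\max_{k\le n}E\{\xi_{Q_k}(o)-\xi(o)\}^2\to0 .
\]
Also $e_n\le4c^2w^2$. Orthogonality, the independence of $O_j$ and $Q_{j-1}$, and dominated convergence now give
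\[
E\Big[\sum_{j\le n}\{\xi_{Q_{j-1}}(O_j)-\xi(O_j)\}\Big]^2\le n\int e_n\,dP=o(n).
\]
Together with (\ref{eq:tel}) for $k=n$, this proves the lemma.
\end{proof}

\section*{Appendix II. Proof of Theorem~\ref{thm:main} (Asymptotic Normality)}

\emph{The score is a smooth functional.} Enlarge $w$ so that $w\ge N(\tau)$, add the two functions $I(A=a)Z(\tau)$ to $\CC$, and take $\epsilon<\min_ap_a(\tau)/2$. Define
\[
p_{a,Q}(t)=E_Q\{I(A=a)Z(t)\},\qquad r_{a,Q}(t)=E_Q\{I(A=a)R(t)\}.
\]
Since $R(t)\ge Z(t)\ge Z(\tau)$, both are at least $p_a(\tau)/2$ on $\G$. They and their reciprocals are smooth by Lemma~\ref{lem:rules}(b) and (a). Parts (c), (a) and (b) of that lemma then show, in turn, that the following are smooth:
\begin{align*}
S_Q^a(t)&=\prod_{s\le t}\Big[1-\frac{E_Q\{I(A=a)\,dN^D(s)\}}{r_{a,Q}(s)}\Big],\\
h_Q(O,t)&=(2A-1)\frac{p_{1,Q}(t)}{p_{A,Q}(t)}\,S_Q^A(t)\,W_Q(O,t),\\
F_Q&=E_Q\int_0^\tau h_Q(O,t)\,dN(t).
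\end{align*}
At $Q=P_n$ we have $p_{a,Q}=\hat p_a$ and $S_Q^a=\hat S^a$. Hence (\ref{eq:U}) and (\ref{eq:regular}) give $|U_n-nF_{P_n}|\le o_p(n^{-1/2})\sum_iN_i(\tau)=o_p(n^{1/2})$. By Lemma~\ref{lem:linear},
\begin{equation}
\label{eq:lin}
U_n=nF_P+\sum_{i=1}^n\xi(O_i)+o_p(n^{1/2}).
\end{equation}

\emph{Consistency identifies the center.} Let $h=(2A-1)(p_1/p_A)S^AW$, which is bounded. By the Glivenko--Cantelli theorem, $\hat p_a\to p_a$ uniformly. With (i) and (ii), this gives $\max_i\sup_tZ_i(t)|\hat h_i(t)-h(O_i,t)|\to0$ in probability. By the law of large numbers and (\ref{eq:ident}),
\[
\frac{U_n}{n}\overset{p}{\longrightarrow}E\int_0^\tau h\,dN=\int_0^\tau p_1\,(d\mu^{1,a_D}-d\mu^{0,a_D}).
\]
By (\ref{eq:lin}) this limit equals $F_P$, which proves (\ref{eq:main}). It is zero under $H_0$, so the classical central limit theorem and Slutsky's lemma give the remaining claims. \qed

\section*{Appendix III. Proofs of Propositions~\ref{prop:counter}--\ref{prop:weights}}

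\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $m_a$ be the number of survivors in arm $a$ and $\bar N_a$ their mean count. A survivor's count has mean $4$ and variance $4+4=8$. Before time $1$, all weights and survival curves equal one. On $[1,2]$ we have $\hat S^a=1-\hat q_a$, and the fitted weight of a survivor is $1$ in arm $0$ and $(1+\epsilon_n)(1-\hat q_0)/(1-\hat q_1)$ in arm $1$. So (i) and (ii) hold. On $(1,2]$ the integrands $\hat h_i$ are known at time $1$, and $\max_i|\hat h_i|=O_p(1)$. The recurrences have unit jumps and intensity at most $6$, so (iii) holds too. Substitution gives
\begin{equation}
\label{eq:example}
\begin{aligned}
U_n&=m_1(1-\hat q_0)\{(1+\epsilon_n)\bar N_1-\bar N_0\},\\
\hat V_M&=m_1^2(1-\hat q_0)^2\{(1+\epsilon_n)^2\bar N_1/m_1+\bar N_0/m_0\}=O_p(n).
\end{aligned}
\end{equation}
On the exponentially unlikely event $m_0m_1=0$, define $U_n$ by the same formula, with empty averages equal to zero.

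(a) A binomial$(n,p)$ variable $m$ satisfies $E\{I(m>0)/m\}\le2E\{1/(m+1)\}\le2/(np)$. Hence $m_1/n$, $1-\hat q_0$ and $\bar N_a$ are within $O(n^{-1/2})$ in $L^2$ of $(1-q)/2$, $1-q$ and $4$, respectively. The first two lie in $[0,1]$, so
\[
E\{U_n-2(1-q)^2n\epsilon_n\}^2=O(n).
\]
This gives both $\Var(U_n)=O(n)$ and $n^{-1/2}U_n\to\infty$ in probability.

(b) Now $U_n/\hat V_M^{1/2}=(\bar N_1-\bar N_0)/(\bar N_1/m_1+\bar N_0/m_0)^{1/2}$. Condition on $m_0$ and $m_1$ and apply the central limit theorem. The limit is centered normal with variance $8/4=2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jack}]
Take $F$ and $\G$ from Appendix~II, and let $P_n^{-i}$ be the empirical distribution without subject $i$. We have
\[
(n-1)\rho(P_n^{-i})\le n\rho(P_n)+w(O_i)+Ew,
\]
and $\max_iw(O_i)=o_p(n)$. So, with probability tending to one, $P_n$ and all the $P_n^{-i}$ lie in $\G$. Put $J_i=U_n-U_n^{-i}$ if $P_n$ and $P_n^{-i}$ lie in $\G$, and $J_i=0$ otherwise.

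Write $Q=P_n^{-1}$ for the law that omits subject $1$, so that $P_n-Q=(\delta_{O_1}-Q)/n$. When both laws lie in $\G$, exact regularity gives $J_1=F_Q+n(F_{P_n}-F_Q)$. The mean value theorem bounds $|J_1|$ by a constant times $w(O_1)$, and Taylor's formula gives
\[
J_1=F_Q+F_Q^{(1)}(O_1)-\int F_Q^{(1)}\,dQ+O_p(n^{-1}).
\]
For fixed $O_1$, the leading expression is a smooth functional of $Q$ by Lemma~\ref{lem:rules}. Its value at $P$ is $\xi(O_1)$, because $F_P=0$. Since $P_n^{-1}$ is independent of $O_1$, Lemma~\ref{lem:linear} shows that $J_1\to\xi(O_1)$ in probability, and hence in $L^2$ by domination. By symmetry, $E[n^{-1}\sum_i\{J_i-\xi(O_i)\}^2]\to0$. The law of large numbers for $\xi(O_i)^2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
(a) Put the cell indicators in $\CC$, take $\epsilon$ small, and apply Lemma~\ref{lem:rules}(b) and (a).

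(b) Take $w\ge|\psi|$ and $W_Q(o,t)=\omega(o,t;\theta_0)+\partial_\theta\omega(o,t;\theta_0)^\top E_Q\psi$. This is smooth, and Taylor's formula gives (\ref{eq:regular}). For known weights there is no remainder.

(c) Put in $\CC$ the coordinates of $\psi$, and those of the processes $R(t)e^{\theta_0^\top L(t)}X(t)X(t)^\top$ and $\int_0^tX\,dN^D$ at rational times and at $\tau$. Choose $w$ to dominate them. We use the following uniform strong law \citep{rao1963,andersen1982}: averages of independent copies of a bounded process on $[0,\tau]$, whose paths are right-continuous with left limits, converge uniformly to their mean almost surely. By time reversal it also holds with left and right exchanged. Thus $\rho(P_n)\to0$ almost surely. By one-sided continuity, $\rho$ controls the means of the two processes at all times.

Let $Q\in\G$ and $|\theta-\theta_0|_\infty\le2\epsilon$. Uniformly in $t$, the matrix $\Gamma_{Q,\theta}(t)$ and the jump $E_Q\{X(t)\Delta N^D(t)\}$ are within $O(\epsilon)$ of their values at $(P,\theta_0)$. For small $\epsilon$, therefore, $\Gamma_{Q,\theta}^{-1}$ is bounded, the total variation of $\Lambda^a_{Q,\theta}$ is at most a constant $c$, and its atoms are at most $1-\eta/2$. Since $1-x\ge e^{-2|x|/\eta}$ for $x\le1-\eta/2$, formula (\ref{eq:prod}) gives $\Pi_t(\Lambda^a_{Q,\theta})\ge e^{-2c/\eta}$. Define
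\[
W_{Q,\theta}=\Pi_t(\Lambda^{a_D}_{Q,\theta})/\Pi_t(\Lambda^{A}_{Q,\theta}),\qquad \theta_Q=\theta_0+E_Q\psi .
\]
By Lemma~\ref{lem:rules}, $W_Q=W_{Q,\theta_Q}$ is smooth.

Finally, $\Lambda^a_{Q,\theta}$ is uniformly Lipschitz in $\theta$ in the total variation norm $\|\cdot\|$. Comparing the series (\ref{eq:prod}) term by term gives $|\Pi_t(\alpha)-\Pi_t(\alpha')|\le e^c\|\alpha-\alpha'\|$ when both norms are at most $c$. So $W_{Q,\theta}$ is uniformly Lipschitz in $\theta$. As $\hat W=W_{P_n,\hat\theta}$ and $\hat\theta-\theta_{P_n}=o_p(n^{-1/2})$, condition (\ref{eq:regular}) follows. There is no remainder when $\theta$ is omitted.
\end{proof}

\end{document}
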